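# Short Routes, Hard Shares: The Shapley Value of TSP Heuristics When a Customer May Have Three Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levinger, Hazon and Azaria showed that the Shapley value of a shared ride is easy to compute under a fixed drop-off order, and NP-hard to compute when coalitions take shortest routes. They asked what happens when coalitions are routed by a traveling salesman heuristic.

We consider any deterministic heuristic that orders a coalition's $k$ distinct destinations using only the distances among them and the origin. We assume that its approximation ratio on all metrics is $O(k^{1/(5\log\log k)})$, which covers every constant or polylogarithmic guarantee. If a customer may have up to three destinations, possibly shared with other customers, then the exact Shapley value cannot be computed in polynomial time unless $\mathrm{FPT}=\#\mathrm{W}[1]$. The fixed order remains tractable in this setting.

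With one destination per customer we obtain an unconditional bound on representations: every such heuristic requires marginal contribution nets of superpolynomial size. Both bounds also hold for any upper estimate of the shortest route that uses the same information and is accurate to a factor $2-\varepsilon$.

## 1 Introduction

In last-mile ride-sharing, one vehicle takes several customers from a common origin to their destinations. The Shapley value [23] divides the fare according to each customer's average marginal cost. It therefore depends on the route that the vehicle would take for every subset of the customers.

Levinger, Hazon and Azaria [18] study two ways of choosing these routes. In the *prioritized* problem every coalition follows one fixed order, and they compute the Shapley value in polynomial time. A fixed order may, however, give a route through $k$ destinations that is $\Theta(k)$ times longer than necessary. In the *non-prioritized* problem coalitions take shortest routes, and they prove NP-hardness. They point out that this may merely reflect the hardness of finding a shortest route, and ask about routes produced by polynomial-time heuristics.

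One could answer this question for each heuristic separately. That would leave open whether a specially designed heuristic combines short routes with tractable shares. We prove lower bounds that use only the approximation ratio and the fact that the heuristic is a function of the coalition's own distance matrix. They apply to nearest neighbor, all insertion methods, the greedy algorithm, the double-tree algorithm and Christofides' algorithm [22, 4, 11], with any deterministic tie-breaking. They still apply if these methods are followed by deterministic local improvement.

Our complexity bound requires a slightly more general model, in which one customer may pay for up to three destinations. An example is a family whose members get off at different addresses. The prioritized problem stays easy in this model. For customers with one destination we rule out the method of [18], but we do not rule out all algorithms.

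Our contributions are the following. In both, the cost of a coalition depends only on the distance matrix of its distinct destinations and the origin, and the guarantee holds on all metrics.

1. For every deterministic heuristic with ratio $O(k^{1/(5\log\log k)})$, the exact Shapley value with up to three, possibly shared, destinations per customer has no polynomial-time algorithm unless $\mathrm{FPT}=\#\mathrm{W}[1]$. With one destination per customer, the game has no marginal contribution nets of polynomial size (Theorem 1).
2. The same conclusions hold for every cost estimate that lies between the optimum and $2-\varepsilon$ times the optimum, even if it is not the length of a drop-off order (Theorem 2). For such estimates, a ratio of $O(\log k)$ is tractable.

## 2 Related Work

Traveling salesman games and their fixed-route variants were studied by Potters et al. [21] and Yengin [24]. Aziz et al. [2] proved that the Shapley value of a traveling salesman game with general weights is hard to approximate. Their proof, like that of [18], relies on the hardness of finding optimal routes.

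The Shapley value can be hard even when coalition costs are easy. It is $\#\mathrm P$-hard for spanning tree games [1] and for matching games [3], and we borrow the interpolation step of [3]. Each of these results concerns one particular cost function. We know of no earlier bound that covers all algorithms with a given approximation ratio.

The algorithm of [18] treats each possible leg of the route separately. In effect, it writes the game as a short marginal contribution net in the sense of Ieong and Shoham [12]. We bound the size of such nets by a standard rank argument; see Katar [16] for matrix ranks of coalitional games. Universal TSP orders [14] give a priority order whose ratio is polylogarithmic in the size of the whole network. They use locations outside the coalition, so our bounds do not apply to them.

Our reduction follows work on counting small subgraphs, where hardness comes from nonzero alternating sums [9, 8] and from large matchings [7]. The main task here is to derive such a sum from an approximation guarantee alone. We use an iterated Taylor expansion in the style of Brydges and Kennedy [5], and the polynomial method [19, 20]. The idea of hiding useful neighbors among decoys comes from lower bounds for matchings [17, 15].

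## 3 Preliminaries

The locations are numbered $0,1,2,\dots$, where $0$ is the origin. The distances $\delta$ form a symmetric metric, with positive integer values between distinct locations. Each customer in $U=\{u_1,\dots,u_n\}$ has a nonempty set of destinations other than $0$. These sets may overlap. Logarithms are to base 2.

A *cost rule* $h$ assigns a rational number to every such metric on $\{0,\dots,k\}$, with value $0$ when $k=0$. The cost $c(S)$ of a coalition $S$ is obtained by restricting $\delta$ to the origin and the destinations of $S$, renumbering these in increasing order, and applying $h$. The Shapley value is

$$\phi(u)=\sum_{S\subseteq U\setminus\{u\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(c(S\cup\{u\})-c(S)\bigr).$$

We write $\mathrm{Shapley}(h)$ for the problem of computing $\phi(u)$ exactly when every customer has at most three destinations.

A *heuristic* maps every metric on $\{0,\dots,k\}$ to an order of $[k]=\{1,\dots,k\}$. Its cost rule is the length of the path that starts at $0$ and follows this order. We make no assumption on its running time. Let $\mathrm{OPT}$ be the length of the best order. The heuristic has *ratio* $\alpha$ if always $h\le\alpha(k)\,\mathrm{OPT}$. A heuristic for closed tours becomes one for paths by omitting the last leg, which at most doubles its ratio.

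A *marginal contribution net* (MC-net) writes $c(S)$ as a real linear combination of conjunctions of conditions "$u\in S$" and "$u\notin S$". Its size is the number of conjunctions.

We first check that several destinations per customer do not make the prioritized problem hard.

**Observation 1.** *For the heuristic that always returns $1,2,\dots,k$, the Shapley value is computable in polynomial time, with any number of destinations per customer.*

*Proof.* For a set $I$ of locations, let $\chi_I(S)$ be $1$ if $S$ has no destination in $I$, and $0$ otherwise. Applied to $\chi_I$, the Shapley formula gives $-1/j$ to each of the $j$ customers with a destination in $I$, and $0$ to the others. Let $0<a<b$ and $I=\{a+1,\dots,b-1\}$. The indicator of the leg from $a$ to $b$ is $\chi_I-\chi_{I\cup\{a\}}-\chi_{I\cup\{b\}}+\chi_{I\cup\{a,b\}}$. For $a=0$ it is $\chi_I-\chi_{I\cup\{b\}}$. The claim follows by linearity. ∎

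We use three known facts.

**(F1)** If the $\kappa$-cliques of a $q$-vertex graph can be counted in time $f(\kappa)q^{O(1)}$ for a computable $f$, then $\mathrm{FPT}=\#\mathrm W[1]$ [10] and the Exponential Time Hypothesis fails [6].

**(F2)** The average of a polynomial of degree at most $D$ over the $0/1$ vectors with exactly $s$ ones is a polynomial in $s$ of degree at most $D$ [19].

**(F3)** Let $p$ have degree at most $D$, and let $|p|\le C$ at $\ell+1$ consecutive integers, where $\ell\ge2D^2$. Then $|p'|\le4CD^2/\ell$ on the interval that they span (cf. [20]). Indeed, if $\gamma$ is the maximum of $|p'|$ there, Markov's inequality gives $\gamma\le(2D^2/\ell)(C+\gamma/2)$.

## 4 The Heuristic Ride-sharing Problem

We first define a configuration, called a switch, that makes a cost rule hard. We then show that a heuristic without large switches has a local structure. Finally, we construct networks on which this structure forces long routes.

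### 4.1 Switches

A *matching* is a set of disjoint pairs of destinations. Let $\delta$ be a metric whose smallest distance is $\eta$, and let $F$ be a matching of size $r$. For each $f\in F$, choose an integer $\delta'_f$ with $\delta_f<\delta'_f\le\delta_f+\eta$. For $G\subseteq F$, let $\delta^G$ use the values $\delta'_f$ on $G$ and agree with $\delta$ elsewhere. These data form an *$r$-switch* of $h$ if every $\delta^G$ is a metric and

$$\sigma=\sum_{G\subseteq F}(-1)^{|F\setminus G|}\,h(\delta^G)\ne0 .$$

A switch can be *expanded* into a larger network. Replace each endpoint of $F$ by one or more consecutively numbered copies at mutual distance $\eta$. For each $f=\{a,b\}\in F$, choose any relation between the copies of $a$ and the copies of $b$. Related copies are at distance $\delta'_f$, and unrelated copies at distance $\delta_f$. All other distances are inherited from $\delta$.

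The result is a metric. A triangle coming from three different locations contains at most one pair of $F$, so it occurs in some $\delta^G$. Any other triangle has one side equal to $\eta$, and two sides that are at least $\eta$ and differ by at most $\eta$. If we keep exactly one copy of each endpoint, we recover $\delta^G$ with its original numbering, where $G$ is the set of pairs whose chosen copies are related.

**Lemma 1.** *If $h$ has an $r$-switch for every $r$, then $\mathrm{Shapley}(h)$ has no polynomial-time algorithm unless $\mathrm{FPT}=\#\mathrm W[1]$.*

*Proof.* Suppose that there is such an algorithm. It also evaluates $h$, since the Shapley values sum to $c(U)$. We use it to count the $\kappa$-cliques of a graph on $[q]$, where $\kappa\ge3$.

Introduce variables $x_{ij}\in[q]$ for distinct $i,j\in[\kappa]$. For each $i$, link the variables $x_{ij}$ by a path of equality constraints. For $i<j$, require $x_{ij}$ and $x_{ji}$ to be adjacent. Every variable occurs in at most three constraints, and the number of solutions is $\kappa!$ times the number of cliques.

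Let $r$ be the number of constraints plus one. Find an $r$-switch by exhaustive search, in time depending only on $\kappa$. Assign a different pair of $F$ to each constraint, and give one endpoint of the pair to each of its two variables. Let $f_0=\{a_0,b_0\}$ be the remaining pair.

For each $G\subseteq F$, expand the switch with one copy each of $a_0$ and $b_0$, and $q$ copies of every other endpoint. A pair outside $G$ gets the empty relation. A pair in $G$ gets its constraint as its relation, and $f_0$, if it is in $G$, gets the full relation.

The customers come in classes. Each variable has a class of $q$ customers, the $x$-th of whom requests the $x$-th copies of that variable's endpoints. Each remaining destination except $a_0$ has a class with one customer, who requests only that destination. Call a coalition *colorful* if it has exactly one customer from each class. Let $g_G(S)$ be the change in cost when $a_0$ is added to the destinations of $S$. Then

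$$\sum_{G\subseteq F}(-1)^{|F\setminus G|}\sum_{S\text{ colorful}}g_G(S)=\sigma\cdot(\text{number of solutions}).\tag{1}$$

To see this, fix a colorful $S$, that is, an assignment to the variables. Its cost without $a_0$ does not depend on whether $f_0\in G$, and so it cancels. Its cost with $a_0$ is $h(\delta^{G\cap F_S})$, where $F_S$ consists of $f_0$ and the pairs of the satisfied constraints. The alternating sum of these costs is $\sigma$ if $F_S=F$, and $0$ otherwise.

It remains to compute the inner sum in (1). Let $\ell$ be the number of classes, which depends only on $\kappa$. By inclusion–exclusion, it suffices to sum $g_G$ over the coalitions of size $\ell$ within each union of classes.

Fix such a union, with $n$ customers, and let $\Gamma_j$ be the sum of $g_G$ over its coalitions of size $j$. Add $W$ customers who request only $a_0$. Each of them has marginal cost zero when another is already present, so each has a Shapley value $\phi_W$ satisfying

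$$(n+W)!\,\phi_W=\sum_{j=0}^n (n-j+W-1)!\;j!\,\Gamma_j .$$

Take $W=1,\dots,n+1$. Up to the order of its columns, the system in the unknowns $j!\,\Gamma_j$ has the matrix $((i+j)!)_{0\le i,j\le n}$. This is the Gram matrix of $1,x,\dots,x^n$ under the weight $e^{-x}$ on $[0,\infty)$, so it is invertible.

We thus evaluate (1) in time $f(\kappa)q^{O(1)}$, and (F1) applies. ∎

Switches also give an unconditional bound in the original model of [18].

**Lemma 2.** *If $h$ has an $r$-switch, then for infinitely many $n$ there is an instance with $n$ customers, each with a single destination of her own, whose game requires MC-nets of size $\Omega(n^r)$.*

*Proof.* Expand the switch with $q$ copies of every endpoint and with equality as every relation. Put one customer at each destination, so that $n=2rq+O(1)$.

Consider the coalitions that contain one copy of every endpoint and all the other destinations. Arrange their costs in a $q^r\times q^r$ matrix. The row specifies the copies of the first endpoints of the pairs, and the column specifies the copies of the second endpoints. This matrix is

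$$\sum_{G\subseteq F}h(\delta^G)\bigotimes_{f\in F}A_f^G ,$$

where $A_f^G=I$ for $f\in G$, and $A_f^G=J-I$ otherwise. Here $I$ is the identity and $J$ is the all-ones matrix. On tensor products of vectors with coordinate sum zero, the matrix acts as multiplication by $\sigma$. Its rank is therefore at least $(q-1)^r$. Each conjunction of an MC-net contributes a matrix of rank at most one. ∎

### 4.2 The Structure of Rules without Switches

In this subsection $h$ has no $r$-switch. Put $t=2r+2$, and fix integers $k\ge t$ and $R\ge2$.

Let $E$ be the set of pairs in $[k]$. Call $x\in\{2,\dots,R+6\}^E$ *strict* if it satisfies every triangle inequality strictly. Let $B=2^r+1$. Choose a different nonnegative integer $\iota(e,v)$ for each pair $e$ and each value $v$, and let $P$ be a power of $B$ larger than every $B^{\iota(e,v)}$. For strict $x$, define

$$\delta[x]_e=Px_e+B^{\iota(e,x_e)}\quad(e\in E),\qquad \delta[x]_{0a}=P(R+7)\quad(a\in[k]).$$

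This is a metric, because $Px_e<\delta[x]_e<P(x_e+1)$. If $h$ comes from a heuristic, let $m_e(x)\in\{0,1\}$ indicate whether $e$ is a leg of its route on $\delta[x]$. The powers of $B$ will let us read individual legs from the total length.

Write $\nabla_Ff(x)=\sum_{G\subseteq F}(-1)^{|F\setminus G|}f(x+\mathbf 1_G)$. Call a function $f$ on strict vectors *switch-free* if $\nabla_Ff(x)=0$ whenever $F$ is a matching of size $r+1$ and all the vectors $x+\mathbf 1_G$ are strict.

**Lemma 3.** *The function $x\mapsto h(\delta[x])$ is switch-free. If $h$ comes from a heuristic, so is every $m_e$.*

*Proof.* A difference along a matching of size $r+1$ is the difference of two differences along a matching of size $r$, and we may choose which pair to remove. It therefore suffices to show that differences vanish along matchings $F$ of size $r$, with $e\notin F$ in the second claim.

Increasing a coordinate of $x$ by one increases the corresponding distance by less than $2P$, and every distance exceeds $2P$. A nonzero value of $\nabla_Fh(\delta[x])$ would thus give an $r$-switch. This proves the first claim.

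For a heuristic, $h(\delta[x])$ is a constant plus $\sum_{e'} m_{e'}(x)\,\delta[x]_{e'}$. Reducing the equation $\nabla_Fh(\delta[x])=0$ modulo $P$ gives

$$\sum_{e',v}c_{e',v}\,B^{\iota(e',v)}\equiv0\pmod P,\qquad c_{e',v}=\nabla_F\bigl(m_{e'}(x)\,\mathbf 1[x_{e'}=v]\bigr).$$

The coefficients are integers of absolute value less than $B$. If any were nonzero, the nonzero one with the smallest exponent would be divisible by $B$. Hence they all vanish. Since $e\notin F$, we have $\nabla_Fm_e(x)=c_{e,x_e}=0$. ∎

Lemma 3 concerns only small changes of the distances. To compare very different metrics, we smooth the functions and integrate.

Let $\mathcal K$ be the convex set of real metrics on $[k]$ with distances in $[1,R]$. For $e\in E$, let $\xi_e=\xi'_e+\xi''_e$, where $\xi'_e$ has a smooth density supported in $(4,5)$ and $\xi''_e$ is uniform on $[0,1]$. All these variables are independent. Extend $f$ by zero to all other integer vectors, and define

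$$\tilde f(d)=\mathbb E\,f(\lfloor d+\xi\rfloor).$$

This is a smooth function on $\mathbb R^E$. For $d\in\mathcal K$, every integer vector $x$ with

$$d_e+3<x_e<d_e+6\quad\text{for all }e\tag{2}$$

is strict, and $\lfloor d+\xi\rfloor$ is such a vector.

A function on $\mathcal K$ is *based on* a set $Q\subseteq[k]$ if it depends only on the distances of pairs that meet $Q$.

**Lemma 4.** *If $f$ is switch-free, then on $\mathcal K$ the function $\tilde f$ is a finite sum of functions, each based on at most $2r$ points.*

*Proof.* Let $\partial_F=\prod_{e\in F}\partial/\partial d_e$. Differentiating an average over a unit interval gives a unit difference. Therefore $\partial_F\tilde f(d)=\mathbb E\,\nabla_Ff(x)$, where $x_e=\lfloor d_e+\xi'_e\rfloor$ for $e\in F$ and $x_e=\lfloor d_e+\xi_e\rfloor$ otherwise. All the vectors $x+\mathbf 1_G$ satisfy (2). Hence $\partial_F\tilde f=0$ on $\mathcal K$ for every matching $F$ of size $r+1$.

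We prove the following by downward induction on the size of the matching $F$. On $\mathcal K$, the derivative $\partial_F\tilde f$ is a finite sum of continuous functions, each based on a set of at most $2r$ points that contains the endpoints of $F$. For $|F|=r+1$ the sum is empty, and the case $F=\emptyset$ is the lemma.

Let $|F|\le r$, and let $Q$ be its set of endpoints. For $d\in\mathcal K$ and $a\ne b$, put

$$d^\circ(a,b)=\min\Bigl\{R,\ \min_{v\in Q}\bigl(d(a,v)+d(v,b)\bigr)\Bigr\},$$

which is $R$ if $Q$ is empty. By the triangle inequality, $d^\circ\in\mathcal K$, and $d^\circ$ agrees with $d$ on the pairs that meet $Q$. It is a continuous function of the distances of those pairs alone. Integrating along the segment from $d^\circ$ to $d$, which lies in $\mathcal K$, gives

$$\partial_F\tilde f(d)=\partial_F\tilde f(d^\circ)+\sum_{e\cap Q=\emptyset}(d_e-d^\circ_e)\int_0^1\partial_{F\cup\{e\}}\tilde f\bigl((1-\tau)d^\circ+\tau d\bigr)\,d\tau .$$

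The first term is based on $Q$. Expand each integrand by the induction hypothesis. A summand based on a set $Q'\supseteq Q\cup e$ contributes a continuous function of $d$ that is again based on $Q'$. ∎

We now average over all numberings of the points. A *space* is a $k$-point metric space $(Z,d)$ with distances in $[1,R]$. Let $\mathrm{Ham}(Z)$ be the length of its shortest Hamiltonian path.

Let $w=(w_1,\dots,w_t)$ be a tuple of distinct points of $Z$, which we call *pivots*. The *profile* of a point $v$ is $(d(w_1,v),\dots,d(w_t,v))$. The multiset of the profiles of all points of $Z$ is denoted by $\mathrm{view}_Z(w)$.

**Lemma 5.** *(a) Suppose that $h$ comes from a heuristic with ratio $\alpha$. There is a function $\Phi$ such that, in every space $Z$, the weights*

$$Y_{ab}(Z)=\sum_{w:\ w_1=a,\ w_2=b}\Phi(\mathrm{view}_Z(w))$$

*are symmetric and nonnegative, and satisfy*

$$1\le\sum_{b\ne a}Y_{ab}\le2\ \text{ for all }a,\qquad \sum_{\{a,b\}}Y_{ab}\,d(a,b)\le\alpha(k)\bigl(\mathrm{Ham}(Z)+2R+14k\bigr).\tag{3}$$

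*(b) Suppose that $h$ is any cost rule with $\mathrm{OPT}\le h\le\alpha(k)\,\mathrm{OPT}$. There is a function $\Phi$ such that, in every space $Z$, the sum $H(Z)=\sum_w\Phi(\mathrm{view}_Z(w))$ satisfies*

$$\mathrm{Ham}(Z)+R\le H(Z)\le\alpha(k)\bigl(\mathrm{Ham}(Z)+2R+14k\bigr).$$

*Proof.* For a bijection $\pi:Z\to[k]$, let $d_\pi\in\mathcal K$ be the transported metric. If $x$ satisfies (2) with respect to $d_\pi$, then each $\delta[x]_e/P$ lies between $(d_\pi)_e$ and $(d_\pi)_e+7$. Hence

$$\mathrm{Ham}(Z)+R\le\mathrm{OPT}(\delta[x])/P\le\mathrm{Ham}(Z)+2R+14k .$$

For (a), let $Y_{ab}(Z)$ be the average over $\pi$ of $\tilde m_{\{\pi(a),\pi(b)\}}(d_\pi)$. This is the probability that $\{a,b\}$ is a leg of a random Hamiltonian path of $Z$. The length of this path is at most $h(\delta[x])/P$, where $x=\lfloor d_\pi+\xi\rfloor$. This gives (3).

By Lemmas 3 and 4, for every ordered pair $(i,j)$ we can write $\tilde m_{\{i,j\}}=\sum_u g_u$. Here $u$ ranges over the $t$-tuples of distinct elements of $[k]$ that begin with $(i,j)$, and $g_u$ is based on the elements of $u$. Consequently,

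$$Y_{ab}(Z)=\sum_{w:\ w_1=a,\ w_2=b}\ \frac1{k!}\sum_\pi g_{\pi(w)}(d_\pi).$$

If two tuples have the same view, then some bijection between their spaces preserves profiles. It maps each pivot to the corresponding pivot, since pivots are identified by their zero coordinates. It therefore matches the terms of the two inner sums. Thus the inner sum depends only on the view.

For (b), apply the same averaging to $\tilde f$, where $f(x)=h(\delta[x])/P$. ∎

### 4.3 Networks with Decoys

We construct spaces $X_z$ indexed by $z\in\{0,1\}^T$. The number of useful neighbors of a point will be proportional to $|z|$, the number of ones in $z$. Yet each view will depend on only a few coordinates of $z$.

Let $L\ge1$, and let $M\ge T\ge4$ with $M$ a power of two. Take a complete rooted tree of height $L$ in which the children of every internal node are identified with $\mathbb F_M^4$. The leaves have height $0$, and there are $N=M^{4L}$ of them.

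Choose distinct $c_1,\dots,c_T\in\mathbb F_M$, and let *direction* $i$ be the vector $(1,c_i,c_i^2,c_i^3)$. Any four directions are linearly independent. An *$i$-line* is a set of $M$ siblings that form an affine line in direction $i$.

For each $i\in[T]$ we define two sets of points. Put $\mu_j=(M^4-M^3)^j$.

- $X_i^1$ has one *ordinary point* attached to each leaf.
- $X_i^0$ has, for each $j<L$ and each $i$-line of nodes of height $j$, a *bundle* of $\mu_j$ *decoys*. Each of these decoys is attached to all $M$ nodes of the line. The set $X_i^0$ also has one bundle of $\mu_L$ *remote points*, attached to the root.

The *level* of a point is the height at which it is attached. A point *lies in* the nodes to which it is attached and in their ancestors. At every height above its level, it lies in exactly one node.

Two points of the same bundle are at distance $1$. Any other two points are at distance $2^j$, where $j$ is the smallest height of a node in which both lie. Finally, let $X_z=\bigcup_iX_i^{z_i}$.

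For example, let $L=1$ and change $z_i$ from $1$ to $0$. The $M$ ordinary points of $X_i^1$ on each $i$-line merge into one decoy, and the remote points restore the total number of points. Every ordinary point still has exactly $T-1$ points at distance $1$.

**Observation 2.** *These distances form a metric. Every node of height $j$ contains exactly $M^{4j}$ points of $X_i^1$ and $M^{4j}$ points of $X_i^0$. In particular, $|X_z|=TN$ for all $z$.*

*Proof.* First ignore the exception for bundles. Let $d(a,b)=2^j$ and $d(b,c)=2^{j'}$ with $j'\le j$. If $j'<j$, then $b$ lies in exactly one node of height $j$, and this node contains $a$ and $c$. If $j'=j<L$, the same holds at height $j+1$. If $j=L$, there is nothing to prove. In all cases $d(a,c)\le2^j+2^{j'}$. The points of a bundle have identical distances to all other points, so placing them at mutual distance $1$ preserves the triangle inequality.

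The count is clear for $X_i^1$, and for $X_i^0$ at the leaves. For a node of height $j+1$, count the points of $X_i^0$ whose level is below $j$, equal to $j$, and equal to $j+1$. By induction, their number is

$$M^4(M^{4j}-\mu_j)+M^3\mu_j+\mu_{j+1}=M^{4j+4}.\qquad∎$$

**Lemma 6.** *For every tuple $w$ of $t$ distinct points of $\bigcup_zX_z$, there are at most $2t^2$ coordinates of $z$ that determine whether $X_z$ contains $w$ and, if it does, the view of $w$ in $X_z$.*

*Proof.* Call a node *touched* if a pivot lies in it. Call $i$ *exposed* if a pivot belongs to $X_i^0\cup X_i^1$, or if some $i$-line contains two touched nodes.

We first count the exposed indices. At most $t$ are exposed for the first reason. Two siblings that contain the same pivot lie on that pivot's own line, and expose no further index. Now suppose that two different siblings contain two different pivots, one each. At every greater height these pivots lie in one and the same node, so for a given pair of pivots this happens at only one height. At that height, the nodes containing either pivot lie on an affine line. The differences between points of two affine lines lie in a subspace of dimension at most three, which contains at most three directions. Hence at most $t+3\binom t2\le2t^2$ indices are exposed.

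Let $i$ be unexposed, and let $v\in X_i^0\cup X_i^1$. Then $v$ lies in at most one touched node of each height. These nodes form a path from a lowest node $\nu(v)$ to the root. The point $v$ is not a pivot and shares no bundle with a pivot, so $\nu(v)$ determines its profile.

Consider a touched node $\nu$ of height $j$ with $c$ touched children. No point of $X_i^0\cup X_i^1$ lies in two of these children. By Observation 2, each of $X_i^0$ and $X_i^1$ has exactly $M^{4j}-cM^{4(j-1)}$ points $v$ with $\nu(v)=\nu$. The two sets therefore contribute the same multiset of profiles, and the view does not depend on $z_i$. ∎

A function of $2t^2$ bits is a polynomial of degree at most $2t^2$. Thus any sum of the kind in Lemma 5, evaluated on $X_z$, is a polynomial in $z$ of degree at most $2t^2$.

### 4.4 The Hardness of the Heuristic Ride-sharing Problem

**Theorem 1.** *Let $h$ be the cost rule of a heuristic, as defined in Section 3, with ratio $\alpha(k)=O(k^{1/(5\log\log k)})$.*

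*(a) With up to three, possibly shared, destinations per customer, the Shapley value cannot be computed exactly in polynomial time unless $\mathrm{FPT}=\#\mathrm W[1]$.*

*(b) With one destination per customer, no polynomial in $n$ bounds the size of the smallest MC-net of the game.*

*Proof.* By Lemmas 1 and 2, it suffices to show that $h$ has an $r$-switch for every $r$. Suppose that it has none for some $r$. Put

$$t=2r+2,\qquad D=2t^2+1,\qquad T=16D^2 .$$

Let $L$ be large, and let $M$ be the power of two with $8TL\le M<16TL$. Apply Lemma 5(a) to the spaces $X_z$, with $k=TN$ and $R=2^L$. Let $X^*=X_{(1,0,\dots,0)}$.

We first show that the ordinary points of $X^*$ are rarely joined to each other. Fix $a\in X_1^1$. For $z$ with $z_1=1$, let

$$\Psi(z)=\sum_{b\in X_1^1\setminus\{a\}}Y_{ab}(X_z).$$

By Lemma 6, $\Psi$ is a polynomial of degree at most $2t^2$ in $z_2,\dots,z_T$.

The leaf of each such $b$ carries $|z|$ ordinary points of $X_z$. Exchanging two of them is an isometry that fixes $a$. Since $Y$ is defined through views, they all have the same weight to $a$. The first part of (3) now gives

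$$0\le|z|\,\Psi(z)\le2 .$$

Let $\psi(s)$ be the average of $\Psi$ over the vectors with $z_1=1$ and $|z|=s$. By (F2), $p(s)=s\,\psi(s)-1$ is a polynomial of degree at most $D$. It satisfies $|p|\le1$ at $0,1,\dots,T$. By (F3),

$$\sum_{b\in X_1^1\setminus\{a\}}Y_{ab}(X^*)=\psi(1)=p(1)-p(0)\le\frac{4D^2}{T}=\frac14 .\tag{4}$$

Next we bound the length of the route from below. In $X^*$, the sum of $Y_{ab}$ over all ordinary $a$ and all $b\ne a$ is at least $N$. By (4), ordinary points $b$ contribute at most $N/4$. Each $X_i^0$ has $M^{4(L-j-1)}M^3\mu_j\le N/M$ decoys of level $j$. There are thus at most $TLN/M\le N/8$ decoys, and by (3) they contribute at most $N/4$. At least $N/2$ of the weight therefore joins ordinary points to remote points, and

$$\sum_{\{a,b\}}Y_{ab}(X^*)\,d(a,b)\ge2^LN/2 .\tag{5}$$

On the other hand, $X^*$ has a short spanning tree. Choose an ordinary point in each node as its representative, and make the following connections.

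- Join the representative of each non-root node to that of its parent, if they differ. This costs at most $\sum_j2^{j+1}N/M^{4j}\le4N$.
- Join each bundle to the representative of a node to which it is attached. This costs at most $\sum_j2^jN/M^{4j}\le2N$ for each $i\ge2$.
- Connect each bundle internally. This costs at most $k$ in total.

The sum is at most $5k$, so $\mathrm{Ham}(X^*)\le10k$. Since $R\le k$, inequalities (3) and (5) give $2^LN/2\le26k\,\alpha(k)$, that is,

$$\alpha(k)\ge\frac{2^L}{52\,T}.$$

Let $L\to\infty$ with $T$ fixed. Then $\log k=(4+o(1))L\log L$ and $\log\log k=(1+o(1))\log L$. The assumed ratio is therefore at most $2^{(4/5+o(1))L}$, a contradiction. ∎

Theorem 1 also holds when costs include the return to the origin, as in traveling salesman games. In $\delta[x]$ the origin is equally far from all destinations, so the return leg only adds a constant. The bounds in Lemma 5 already allow for it.

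## 5 Ride-sharing with General Cost Rules

An operator could charge each coalition an estimate of its shortest route instead of the length of a drop-off order. The proof of Theorem 1 does not apply to estimates, because it uses the fact that each destination meets at most two legs.

### 5.1 Efficient Computation with a Logarithmic Ratio

Join every destination to its nearest predecessor in the numbering, as in the greedy online Steiner tree algorithm of Imase and Waxman [13]. Charge the length of a walk around the resulting tree:

$$h_{\mathrm{tree}}(\delta)=2\sum_{a=1}^k\ \min_{0\le b<a}\delta(a,b).$$

**Observation 3.** *We have $\mathrm{OPT}\le h_{\mathrm{tree}}\le2(1+\ln k)\,\mathrm{OPT}$, and $\mathrm{Shapley}(h_{\mathrm{tree}})$ is solvable in polynomial time.*

*Proof.* The walk visits every destination, which gives the lower bound. Let $\ell_j$ be the $j$-th largest term of the sum. The origin and the destinations of the $j$ largest terms are pairwise at distance at least $\ell_j$. Hence $\ell_j\le\mathrm{OPT}/j$, which gives the upper bound.

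For a location $a$, list the earlier locations as $b_1,b_2,\dots$ by increasing distance from $a$, and stop at the origin. Put $b_0=a$ and $I_j=\{b_1,\dots,b_{j-1}\}$. The contribution of $a$ to the game is

$$2\sum_{j\ge1}\bigl(\delta(a,b_j)-\delta(a,b_{j-1})\bigr)\bigl(\chi_{I_j}-\chi_{I_j\cup\{a\}}\bigr).$$

We conclude as in Observation 1. ∎

If the vehicle skips the repeated visits of this walk, we obtain a heuristic with ratio $O(\log k)$, to which Theorem 1 applies. Taking shortcuts thus turns a tractable rule into a hard one.

### 5.2 Hardness below Ratio Two

**Theorem 2.** *Let $0<\varepsilon\le1$, and let $h$ be a cost rule, as defined in Section 3, with $\mathrm{OPT}\le h\le(2-\varepsilon)\,\mathrm{OPT}$. Then conclusions (a) and (b) of Theorem 1 hold for $h$.*

*Proof.* Again suppose that $h$ has no $r$-switch, and put $t=2r+2$. Let $T$ be large in terms of $t$ and $\varepsilon$. Let $M$, $\beta$ and $\Lambda$ be large integers in terms of $T$ and $\varepsilon$, with $M$ a power of two.

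Take the points of Section 4.3 with $L=1$, and replace each by $\beta$ clones. Add $\beta$ *anchors* lying in each leaf, which are present for every $z$. Define new distances:

- $\Lambda$ between an anchor and a non-anchor that lie in a common leaf;
- $1$ between two remote points of the same set $X_i^0$;
- $2\Lambda$ between all other pairs.

This gives spaces $X'_z$ with $k=\beta(T+1)N$ and $R=2\Lambda$.

The proof of Lemma 6 carries over, with an anchor pivot touching a single leaf. For unexposed $i$, the profile of a clone from $X_i^0$ or $X_i^1$ is determined by the touched leaf, if any, in which it lies. Both sets have $\beta$ clones in each touched leaf and $\beta N$ in total. Hence the function $H(X'_z)$ of Lemma 5(b) has degree at most $2t^2$ in $z$.

Let $s=|z|$ and $\bar s=\max\{1,s\}$. There are $\beta N\bar s$ points at mutual distance $2\Lambda$: the ordinary points if $s\ge1$, and the anchors if $s=0$. Thus

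$$\mathrm{Ham}(X'_z)+R\ge2\Lambda\beta N\bar s .$$

For an upper bound, visit the leaves one at a time, alternating between anchors and ordinary points for as long as possible. This costs at most $2\Lambda\beta\bar s+\Lambda$ per leaf. The decoys add at most $2\Lambda\beta TN/M$, and the remote points add at most $2\Lambda T+k$. Therefore

$$\frac{\mathrm{Ham}(X'_z)+2R+14k}{2\Lambda\beta N}\le\bar s+\frac1{2\beta}+\frac TM+\frac{T+2}{\beta N}+\frac{15(T+1)}{2\Lambda}\le\bar s+\frac\varepsilon4 .$$

Average $H(X'_z)/(2\Lambda\beta N)$ over the vectors with $|z|=s$. By (F2) and Lemma 5(b), we obtain a polynomial $p$ of degree at most $2t^2$ with

$$\bar s\le p(s)\le(2-\varepsilon/2)\,\bar s\qquad(s=0,1,\dots,T).$$

The polynomial $\psi(s)=(p(s)-p(0))/s$ satisfies $|\psi|\le2$ at $1,\dots,T$. By (F3), $|\psi'|\le32t^4/(T-1)$ on $[1,T]$. However, $\psi(1)\le1-\varepsilon/2$, while $\psi(s_0)\ge1-2/s_0\ge1-\varepsilon/4$ for $s_0=\lceil8/\varepsilon\rceil$. For large $T$ this is a contradiction. ∎

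## 6 Conclusions

We have bounded how far the efficient computation for the prioritized problem can be extended toward short routes. No deterministic heuristic that sees only a coalition's own distances and has ratio $O(k^{1/(5\log\log k)})$ on all metrics admits MC-nets of polynomial size. Once a customer may have three, possibly shared, destinations, no such heuristic admits any polynomial-time computation of exact Shapley values, unless $\mathrm{FPT}=\#\mathrm W[1]$. These bounds do not restrict sampling, or heuristics whose guarantee holds only on special networks.

Three questions remain open. The first is whether Theorem 1(a) holds with one or two destinations per customer; Lemma 1 uses three so that a variable can occur in three constraints. The second is the best ratio of a tractable heuristic, which lies between the bound of Theorem 1 and the linear ratio of the priority order. The third is the best ratio of a tractable cost rule, which lies between $2$ and $O(\log k)$.
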